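# The Price of Compact Formulations for Proxy Experiment Design

Claude

*Autonomous unpublished manuscript*

## Abstract

When observational data do not identify a causal effect, one may look for the cheapest proxy experiment that does. This is a hitting set problem with exponentially many constraints, which Elahi et al. (2024) replaced by an integer linear program of polynomial size. We show that every such compression has a steep price. On graphs with $n$ vertices, the hitting set formulation has integrality gap at most $n$. We construct graphs with a single outcome on which every linear formulation with at most $R\ge n$ inequalities has gap at least $2^{\lfloor n/(\log R)^c\rfloor}$, for an absolute constant $c$. The bound allows arbitrary auxiliary variables and uses no complexity assumption. The program of Elahi et al. has gap at most $n^n$, so among formulations of quasi-polynomial size it is optimal up to a polylogarithmic factor in the exponent. We also give formulations of size $n^{O(s)}$ and gap $n^{O(n/s)}$.

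## 1 Introduction

Unmeasured confounding can make a causal effect unidentifiable, and an experiment on the treatment itself may be impractical. Akbari et al. (2022) therefore asked for the *minimum-cost intervention* that identifies a given effect, known as the MCID problem. In the basic case, an intervention succeeds exactly when it meets every *hedge* of the causal graph. There can be exponentially many hedges.

Elahi et al. (2024) avoided listing them. They encoded the rounds of the algorithm that detects a hedge, and obtained a MAX-SAT instance and an integer linear program (ILP) of polynomial size. Both were much faster than hedge enumeration in their simulations. An ILP solver takes its lower bounds from the linear relaxation, however, and here that relaxation can be very weak.

**Example 1 (A Fibonacci gap).** Let $s$ be the outcome, and for $i=1,\dots,p$ add the edges $u_i\to v_i\to s$ and $v_i\leftrightarrow u_i\leftrightarrow s$. Each $\{u_i,v_i,s\}$ is a hedge, so the optimum under unit costs is $p$. The ILP, recalled in Eq. (1), tracks how much of each vertex has been removed over $2p+1$ rounds. Odd rounds may add the amount at $v_i$ to that at $u_i$, and even rounds may do the reverse. Intervening on a fraction $1/\mathrm{Fib}_{2p+1}$ of each $v_i$ therefore satisfies the relaxation, which underestimates the optimum exponentially.

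Adding $p$ hedge inequalities repairs this example. One might hope that well-chosen inequalities, or different auxiliary variables, would repair every graph. We prove that they cannot. Our contributions are the following.

- We construct graphs on which every linear formulation of size $R$ has gap $2^{\lfloor n/(\log R)^{O(1)}\rfloor}$ or more. For some $\delta>0$, no formulation has both size and gap at most $2^{n^\delta}$.
- We bound the gap of the ILP of Elahi et al. by $n^n$. Hence the best worst-case gap at polynomial size is $2^{n^{1\pm o(1)}}$, and their ILP attains it.
- We give formulations of size $n^{O(s)}$ and gap $n^{O(n/s)}$. The lower bound thus has the right form, up to the power of the logarithm.

Lower bounds against all linear formulations go back to Yannakakis (1991). Braverman and Moitra (2013) obtained gap $n^{1-\varepsilon}$ for clique. For the related problem of satisfying a monotone circuit with few true inputs, Chlamtáč et al. (2023) sketched a nearly linear gap for a specific hierarchy of relaxations. For MCID, Akbari et al. proved logarithmic hardness of approximation, and we know of no earlier bound on formulations.

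The closest technical work is that of Göös et al. (2022), who proved that low-degree Sherali–Adams refutations of the sink-of-DAG principle need exponentially large coefficients. We borrow their search problem and their idea of stacking stages of disjoint paths. Kothari et al. (2017) showed how to transfer Sherali–Adams bounds to arbitrary linear programs. That transfer has an additive error which, at our parameters, is far larger than the relaxation value we must detect. Our main new step makes the error *relative* to a scale that grows along the graph.

## 2 Problem formulation

Let $\mathcal G$ be an acyclic directed mixed graph (ADMG) on a set $V$ of $n$ vertices. A *district* is a set whose induced subgraph is connected through bidirected edges. For a query $\mathbb P_X(Y)$, let $S$ be the set of ancestors of $Y$ in $\mathcal G[V\setminus X]$. We assume that $S$ is a district, and write $U=V\setminus S$. A lower bound for this case also applies to the general problem. Logarithms are binary.

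**Definition 1 (Hedge).** A set $W\supsetneq S$ is a hedge if it is a district and each of its vertices has a directed path to $S$ within $W$.

Call $\mathcal I\subseteq U$ *feasible* if it meets every hedge. Given costs $C:U\to\mathbb R_{\ge0}$, the MCID optimum $\mathrm{OPT}(C)$ is the least total cost of a feasible set (Akbari et al., 2022).

**Definition 2 (Linear formulation).** A linear formulation for $(\mathcal G,S)$ is a system of linear equations and inequalities in variables $\xi\in\mathbb R^U_{\ge 0}$ and any auxiliary variables. The indicator vector of each feasible set must extend to a solution. The *size* is the number of inequalities, including sign constraints. Let $\mathrm{LP}(C)$ be the minimum of $\sum_vC(v)\xi_v$ over real solutions. The *gap* is the supremum of $\mathrm{OPT}(C)/\mathrm{LP}(C)$ over costs with $\mathrm{OPT}(C)>0$.

The system may depend arbitrarily on the graph, and the costs enter only through the objective. Both existing formulations have this form. The hitting set formulation requires $\sum_{v\in W\setminus S}\xi_v\ge1$ for every hedge $W$.

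For the ILP of Elahi et al., restrict the graph to the union of $S$ and its hedges, and let $\bar m$ be the number of remaining vertices outside $S$. After complementing their variables, the relaxation has $d_{v,j}\in[0,1]$ and, for $1\le j\le\bar m+1$, the constraints

$$d_{v,j}\le d_{v,j-1}+d_{v',j}\qquad\text{for } v\to v' \text{ if } j \text{ is odd, and for } v\leftrightarrow v' \text{ if } j \text{ is even.}\tag{1}$$

On $S$, all $d_{v,j}$ vanish. Outside $S$, $d_{v,0}=\xi_v$ and $d_{v,\bar m+1}=1$.

## 3 Limits on reformulations of the min-cost intervention problem

Our main result says that a small formulation cannot imply all hedge inequalities, even in an extremely weakened form. All proofs are in Appendix A.

**Theorem 1.** *There is a constant $c$ such that, for every sufficiently large $n$, there is an explicit $n$-vertex ADMG with $|S|=1$ and the following property. For every linear formulation of size at most $R$, where $R\ge n$, there is a hedge $W$ such that the cost function $C=\mathbf 1_{W\setminus S}$ satisfies*

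$$\mathrm{OPT}(C)=1\qquad\text{and}\qquad \mathrm{LP}(C)\le2^{-\lfloor n/(\log R)^c\rfloor}.$$

**Remark 1.** The theorem covers any family of valid inequalities added before the costs are known. It also covers $t$ rounds of Sherali–Adams applied to Eq. (1), which have size $n^{O(t)}$. It does not bound the running time of solvers that branch or add cuts after seeing the costs. The result is asymptotic: our unoptimized proof gives $c=2411$.

### 3.1 Min-cost intervention as a fault-counting problem

We first embed monotone circuits in ADMGs. Our circuits have no constants, their OR gates have two arguments, and their output is an AND gate. Inputs count as gates.

**Lemma 1.** *For every such circuit there is an ADMG on its gates and one further vertex $s$, with $S=\{s\}$, such that:*

1. *every set of inputs that satisfies the circuit is feasible, and so is the output gate alone;*
2. *under any rejected assignment, the false gates together with $s$ form a hedge.*

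**Circuit Construction Procedure.** Fix a sufficiently large integer $k$, and put

$$D=400k,\quad w=20D^2,\quad \ell=D+1,\quad h=k^2,\quad H=h\ell+1,\quad\kappa=k^8,\quad q=\kappa^{100}.$$

- *Nodes.* Take $T$ layers of $w$ nodes. The first node of layer 1 is the *root*. A node with value $0$ is *inactive*. A node with value $i\in[w]$ is *active* and points to node $i$ of the next layer.
- *Bits.* Each node has $w$ bits. Value $i$ is encoded by $i$ ones followed by zeros. The *successors* of bit $i$ of a node are bit $i+1$ of that node and the first bit of node $i$ in the next layer, whenever these exist.
- *Faults.* A *term* is a partial assignment to bits, identified with its indicator function. Let $e_0$ be the first bit of the root. The *fault terms* are "$e_0$ is 0" and, for every bit $e$, "$e$ is 1 and all its successors are 0". For an arbitrary bit string $z$, let $F(z)$ count the fault terms it satisfies. Note that $F\le Tw^2$.
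- *Gates.* For a bit $e$ with successors $e_1,\dots,e_p$, where $p\le2$, and for $i\in[q]$, let
$$g_{e,i}=\bigwedge_{i_1,\dots,i_p\in[q]}\big(y_{e,i,i_1,\dots,i_p}\vee g_{e_1,i_1}\vee\dots\vee g_{e_p,i_p}\big).$$
The output is $\bigwedge_{i\in[q]}(y_i\vee g_{e_0,i})$, and the $y$'s are the inputs.

There is one input for each fault term and each choice of an *address* in $[q]$ for each of its bits. The circuit has $O(Tw^2q^3)$ gates.

A *selector* $a$ gives every bit $e$ an address $a_e\in[q]$. A *table* $b$ has an entry $b_{e,i}\in\{0,1\}$ for every bit and address. Together they define the string $b[a]=(b_{e,a_e})_e$.

**Lemma 2.** *Each table $b$ determines a satisfying set of inputs $J_b$, and each selector $a$ determines a set of inputs $K_a$ whose complement is rejected, such that $|J_b\cap K_a|=F(b[a])$.*

By linear programming duality, Theorem 1 reduces to the following statement.

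**Theorem 2.** *Let $Tw^2\le2^k$. Suppose that, for all selectors and tables,*

$$\rho F(b[a])=1+\sum_{r=1}^{2^k}\lambda_r(a)\mu_r(b),\qquad \lambda_r,\mu_r\ge0.\tag{2}$$

*If $T\ge H$, then $\rho\ge2^{\lfloor T/H\rfloor}$.*

### 3.2 Small formulations contain heavy rectangles

Regard selectors as rows and tables as columns. The *density* of a set is its uniform probability. The next definition applies to any set of bits.

**Definition 3 (Cell).** A set $A$ of selectors is *spread outside* $I$ if a uniform $a\in A$ satisfies $\Pr(a_J=\alpha)\le q^{-|J|/2}$ for all $\alpha$ and all $J$ disjoint from $I$. A *cell of order $d$* is a rectangle $A\times B$, together with a term $\tau$ on a set $I$ of at most $d$ bits, such that:

- $a_I$ is constant on $A$, and $A$ is spread outside $I$;
- $b[a]$ satisfies $\tau$ throughout $A\times B$;
- $A$ and $B$ have densities at least $q^{-d}$ and $q^{-2d}$, respectively.

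The following is a version of the rectangle partition of Göös et al. (2017) and Garg et al. (2018).

**Lemma 3.** *Let $A\times B$ be a rectangle and $d\ge1$ an integer.*

1. *Apart from rows of density at most $q^{-d/2}$, the set $A$ splits into parts of density at least $q^{-d}$. Each part is constant on at most $d$ bits and spread outside them.*
2. *There are at most $(2q)^d$ disjoint cells of order $d$ in $A\times B$ such that every uncovered point lies in an exceptional row or column. The exceptional rows and the exceptional columns each have density at most $q^{-d/2}$.*

A *pattern* assigns values to some nodes. It is *faulty* if it makes the root inactive, makes a node of layer $T$ active, or contains a pointer to a node that it makes inactive. A pattern *explains* a term if it assigns exactly the nodes that the term touches, and its encoding agrees with the term.

**Definition 4 (Live term).** A term is *$t$-live* if it is explained by a pattern that is not faulty and has no active node beyond layer $t$. A cell is $t$-live if its term is.

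The empty term is $0$-live, and no fault term is live. We will show that the largest summand of Eq. (2) on a $t$-live cell grows by a factor $q^k$ whenever $t$ increases by $H$.

Each step takes place in a *window*: $h\ell$ consecutive layers, with an *entry node* $u$ in the first of them. A window has $m=h\ell w^2<\kappa$ bits. A pattern on it is *locally faulty* if it makes $u$ inactive, makes a node of the window's last layer active, or contains a pointer to a node that it makes inactive. A term on the window is *null* if every pattern explaining it is locally faulty. We write $\|N\|_\infty$ for the largest absolute entry of a matrix.

**Lemma 4.** *For each window and entry node $u$, there is a linear functional $\Psi$ on matrices indexed by the window's selectors and tables, with these properties.*

1. *If $N$ is nonnegative and has rank at most one, then $\Psi(N)\ge-q^{-32k}\|N\|_\infty$.*
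2. *If $N$ is the indicator of a cell of order $5k$ whose term has only zeros and avoids $u$, then $\Psi(N)\ge q^{-15k}/4$.*
3. *Let $N$ be a sum of at most $q^{3k}$ rank-one matrices. Suppose that each is supported where $b[a]$ satisfies some fixed null term on at most $k$ bits. Then $|\Psi(N)|\le q^{-80k}\|N\|_\infty$.*

Part 3 is what makes the error relative. Its summands may be enormous, but only the size of their sum enters the bound. The proof adapts the rank method of Razborov (1990), as used with pattern matrices by Robere et al. (2016).

The last lemma moves a live cell into the next window. It follows the use of spread families in lifting by Lovett et al. (2022).

**Lemma 5.** *Assume $Tw^2\le2^k$ and $t+H\le T$. Let $A\times B$ be a $t$-live cell of order $k$, and consider the window of layers $t+2,\dots,t+H$. One can choose an entry node $u$ and fix the selector and table outside the window so that:*

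1. *Outside the window, $b[a]$ encodes node values. The root is active, active nodes in layers up to $t$ point to active nodes, and active nodes in layer $t+1$ point to $u$. All nodes after the window are inactive.*
2. *The resulting slice of $A\times B$ contains a cell of order $5k$ whose term has only zeros and avoids $u$.*

## 4 Trading size for gap

The next theorem gives upper bounds for every graph.

**Theorem 3.** *Let $S$ be a district in an $n$-vertex ADMG.*

1. *The hitting set formulation has gap at most $n$.*
2. *The ILP of Elahi et al. has gap at most $n^n$.*
3. *For every integer $1\le s\le n$, there is a linear formulation of size $n^{O(s)}$ and gap at most $(2n^3)^{\lceil n/s\rceil}$. Its solutions with binary $\xi$ describe exactly the feasible interventions.*

Each round of Eq. (1) can inflate fractional values by a factor of at most $n$. For part 3, we merge consecutive rounds that together remove fewer than $s$ vertices, using one variable for each possible course of these rounds.

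**Remark 2.** Let $\rho(n,R)$ be the worst case, over $n$-vertex instances, of the best gap attainable with size $R$. For a suitable constant $c'$, large $n$, and $n^{c'}\le R\le2^n$, Theorems 1 and 3 give

$$\Big\lfloor\frac n{(\log R)^c}\Big\rfloor\le\log\rho(n,R)\le O\Big(\frac{n\log^2n}{\log R}\Big).$$

## 5 Conclusion

Replacing the hedge inequalities by a compact system raises the worst-case integrality gap from at most linear to nearly $2^n$ on the logarithmic scale. This loss occurs for every choice of variables and constraints. It remains open to find the correct power of $\log R$, and to decide whether compact semidefinite formulations can do better.

# Appendix

## A Missing Proofs

We use two published results.

**Fact 1** (Hypercontractivity; O'Donnell, 2014, Theorem 9.21). *If $P$ is a polynomial of degree $j$ in independent uniform signs and $p\ge2$, then $\|P\|_p\le(p-1)^{j/2}\|P\|_2$.*

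**Fact 2** (Frankston et al., 2021). *There is an absolute constant $K$ with the following property. Let $Z$ be a random subset of a finite set, of size at most $L$, where $L\ge2$. Suppose that $\Pr(J\subseteq Z)\le\theta^{|J|}$ for every $J$. Keep each element of the ground set independently with probability $\min(1,K\theta\log L)$. With probability at least $1/2$, the kept elements include a set in the support of $Z$.*

### A.1 Results of Section 3

**Proof of Lemma 1.** Let $o$ be the output. Add the following edges.

- For an input $y$, add $y\to s$ and $y\leftrightarrow o$.
- For an AND gate $g$, add $g\leftrightarrow s$ and a directed edge from $g$ to each argument.
- For $g=g_1\vee g_2$, add $g\to g_1$ and $g\leftrightarrow g_2$.

The directed edges are acyclic. Take $Y=\{s\}$ and $X=V\setminus\{s\}$.

Each gate introduced one bidirected edge. Call its other end the gate's *anchor*. Following anchors always leads to $s$, so the bidirected edges form a tree. Hence $W\supsetneq\{s\}$ is a hedge exactly when every gate in $W$ has both its anchor and a child in $W$. Under a rejected assignment, the false gates together with $s$ have this property. This proves part 2.

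Every hedge contains a parent of $s$, which is an input, and therefore contains $o$. So $\{o\}$ is feasible. Now let a hedge $W$ avoid the true inputs of an assignment. By induction through the circuit, it avoids all true gates: a true AND has only true children, and a true OR has a true anchor or a true sole child. Since $o\in W$, the assignment is rejected. ∎

**Proof of Lemma 2.** This is the lifting of a search problem to a circuit, in the manner of Raz and McKenzie (1999). Put an input in $J_b$ if the entries of $b$ at its addresses satisfy its fault term. Put it in $K_a$ if its addresses agree with $a$. Then $|J_b\cap K_a|=F(b[a])$.

Set the inputs in $J_b$ to true. By induction from the last bits, $b_{e,i}=1$ implies that $g_{e,i}$ is true. Indeed, in each of its clauses, either a successor entry is 1 or the input belongs to $J_b$. The output is true for the same reason.

If instead the inputs in $K_a$ are false, induction shows that every $g_{e,a_e}$ is false. The output is then false. ∎

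**Proof of Lemma 3.** Repeat the following while the remaining rows have density greater than $q^{-d/2}$. Choose an inclusion-maximal set $I$, possibly empty, for which some value $a_I=\alpha$ has probability at least $q^{-|I|/2}$ among these rows. Remove the rows with that value as a new part.

By maximality, the part is spread outside $I$. Its density lies between $q^{-(d+|I|)/2}$ and $q^{-|I|}$. Thus $|I|\le d$, the density is at least $q^{-d}$, and there are at most $q^d$ parts.

For each part, split $B$ according to the entries $(b_{e,\alpha_e})_{e\in I}$. Classes of density at least $q^{-2d}$ give cells. The union of all other classes has density at most $(2q)^dq^{-2d}\le q^{-d/2}$. ∎

Lemma 4 needs a signed weighting of bit strings. The next lemma is an explicit dual form of the kind of coefficient bound proved by Göös et al. (2022). Write $\chi_J(z)=(-1)^{\sum_{e\in J}z_e}$. Expectations over $z$ are uniform.

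**Lemma 6.** *For each window and entry node $u$, there is $\psi:\{0,1\}^m\to\mathbb R$ with $\|\psi\|_\infty\le\kappa^{2D}$ such that:*

- *(a) $\mathbb E[\psi\phi]\ge-\kappa^{-11D}$ if $\phi$ depends on at most $D$ bits and has values in $[0,2]$;*
- *(b) $\mathbb E[\psi\tau]\ge3/4$ if the term $\tau$ has at most $D$ bits, all zero, and avoids $u$;*
- *(c) $\mathbb E[\psi\tau\chi_J]=0$ if $\tau$ is a null term on at most $k$ bits and $|J|\le D/2$.*

*Proof.* Divide the window into $h$ stages of $\ell$ layers. All patterns below have at most $D$ nodes and are identified with their indicators.

*One stage.* Fix an entry $v$ in the first layer, an exit $v'\in[w]$, and an integer $j$ with $D<j\le w$. Activate $v$ and $j-1$ uniformly chosen further nodes of the first layer. Map the active nodes of each layer into the next by a uniform injection. This defines their pointers, and its image is the next active set. Active nodes of layer $\ell$ take the value $v'$.

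A pattern $\pi$ has probability zero for every $j$ in each of these cases:

- it makes $v$ inactive;
- it points to a node that it makes inactive;
- two of its pointers have the same target inside the stage;
- it gives a node of layer $\ell$ a value outside $\{0,v'\}$.

Otherwise, let $Q_1=\{v\}$, and for $i\ge2$ let $Q_i$ be the set of nodes in layer $i$ to which $\pi$ points. Put $p_i=|Q_i|$. Let $f_i$ count the nodes of layer $i$ outside $Q_i$ that $\pi$ makes active, and let $o_i$ count those it makes inactive. Exposing the layers in order, the probability of $\pi$ is

$$\prod_{i=2}^{\ell}\frac1{(w)_{p_i}}\ \prod_{i=1}^{\ell}\frac{(j-p_i)_{f_i}\,(w-j)_{o_i}}{(w-p_i)_{f_i+o_i}},\tag{3}$$

where $(x)_r=x(x-1)\cdots(x-r+1)$.

In all cases the probability is a polynomial in $j$ of degree at most $D$. Let $P_{v,v'}(\pi)$ be its value at $j=9D$, and $L_v(\pi)$ its value at $j=0$. A linear relation among patterns holds for their probabilities at more than $D$ values of $j$, and hence at $j=0$. So $L_v$ extends to a linear functional on the span of the patterns. It has three further properties.

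*(L1) If $\pi$ activates a node of layer $\ell$, then $L_v(\pi)=0$.* Since $\ell>D$, some earlier layer has no node that $\pi$ activates. The first subsequent layer that has one satisfies $p_i=0<f_i$, so Eq. (3) is divisible by $j$. In particular, $L_v$ does not depend on $v'$.

*(L2) If $\pi$ activates no node, then $L_v(\pi)$ is $0$ when $\pi$ mentions $v$, and $w/(w-o_1)$ otherwise.* This follows directly from Eq. (3). The average over $v$ is exactly 1.

*(L3) For every $v'$, we have $|L_v(\pi)|\le2P_{v,v'}(\pi)$. If $L_v(\pi)<0$, then $|L_v(\pi)|\le P_{v,v'}(\pi)/4$.* Indeed, $p_i+f_i\le D+1$ gives $|(-p_i)_{f_i}|\le D^{f_i}$ and $(9D-p_i)_{f_i}\ge(8D)^{f_i}$. The factors involving $o_i$ have total ratio at most $(1+9D/(w-10D))^D<2$. Therefore $|L_v(\pi)|\le2\cdot8^{-\sum_if_i}P_{v,v'}(\pi)$, and a negative value requires $\sum_if_i\ge1$.

*Stacking the stages.* Let $u_1=u$, and choose the entries $u_2,\dots,u_h$ of the other stages independently and uniformly. Split a pattern $\pi$ into its stage parts $\pi_1,\dots,\pi_h$. Let $O(\pi_i)$ be its value on the all-inactive assignment. Define

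$$E_r(\pi)=\mathbb E_{u_2,\dots,u_h}\Big[\prod_{i<r}P_{u_i,u_{i+1}}(\pi_i)\cdot L_{u_r}(\pi_r)\cdot\prod_{i>r}O(\pi_i)\Big],\qquad \widetilde E=\sum_{r=1}^h4^{1-r}E_r.$$

Each $E_r$ is an average of tensor products of linear functionals, so $\widetilde E$ is linear. By (L3), $|\widetilde E(\pi)|\le3$.

Write $E_r(\pi)=E_r^+-E_r^-$ by splitting $L_{u_r}(\pi_r)$ into its positive and negative parts. Fix $u_1,\dots,u_r$ that contribute to $E_r^-$, where $r<h$. Then $\pi$ activates no node after stage $r$. By (L3), $P_{u_r,u_{r+1}}(\pi_r)\ge4|L_{u_r}(\pi_r)|$ for every $u_{r+1}$. By (L2), $L_{u_{r+1}}(\pi_{r+1})$ is nonnegative and has mean 1. Hence $E_{r+1}^+\ge4E_r^-$. Also $E_h^-\le1/4$, so

$$\widetilde E(\pi)\ge-4^{-h}.$$

If $\pi$ activates no node and avoids $u$, then (L2) gives $\widetilde E(\pi)\ge1$.

Next, every $E_r$ vanishes on locally faulty patterns.

- If $u$ is inactive, the first factor is zero.
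- A pointer to an inactive node within a stage makes that stage's factor zero.
- An active node in the last layer of a stage $i\ge r$ gives zero, by (L1) or the definition of $O$. This includes the last layer of the window.
- A pointer leaving a stage $i<r$ gives zero unless its target is $u_{i+1}$. If that target is inactive, the next factor is zero.

*Passing to bits.* Through the encoding, a function of at most $D$ bits becomes a function of at most $D$ nodes. It is then a combination of at most $(w+1)^D$ patterns, with its values as coefficients. Set $\psi=\sum_{|J|\le D}\widetilde E(\chi_J)\chi_J$. Then $\mathbb E[\psi\phi]=\widetilde E(\phi)$ for every function $\phi$ of at most $D$ bits, and

$$\|\psi\|_\infty\le3(m+1)^D(w+1)^D\le\kappa^{2D}.$$

For large $k$ we have $2(w+1)^D4^{-h}\le\kappa^{-11D}$, which gives (a). In (b), the all-inactive pattern contributes at least 1 and the others at least $-\kappa^{-11D}$ in total. In (c), only locally faulty patterns have nonzero coefficients. ∎

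**Proof of Lemma 4.** Define $\Psi(N)=\mathbb E_{a,b}[\psi(b[a])N(a,b)]$, with $a$ and $b$ uniform and independent.

*Parts 1 and 2.* We follow the Fourier argument of Kothari et al. (2017). Take a cell $A\times B$ of order at most $D/2$, with term $\tau$ on $I$. For a uniform point of the cell, the law of $b[a]$ has density

$$\varphi=2^{|I|}\tau\cdot\Big(1+\sum_{J\ne\emptyset,\ J\cap I=\emptyset}\beta_J\chi_J\Big)$$

with respect to the uniform law. Here $\beta_J$ is the mean over $b\in B$ of $P_J(b)=\mathbb E_{a\in A}\,\chi_J(b[a])$.

The polynomial $P_J$ has degree $j=|J|$ in the signs of the table entries. Spreadness gives $\|P_J\|_2^2=\sum_\alpha\Pr(a_J=\alpha)^2\le q^{-j/2}$. The density of $B$ is at least $q^{-D}$. Hölder's inequality and Fact 1, with $p=D\log q$, therefore give

$$|\beta_J|\le2p^{j/2}q^{-j/4}\le\kappa^{-24j},\qquad\text{so}\qquad\sum_{|J|=j}|\beta_J|\le\kappa^{-23j}.$$

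The sets with $|J|>D/2$ contribute at most $\kappa^{2D}\kappa^{-11D}=\kappa^{-9D}$ in absolute value to $\mathbb E[\psi\varphi]$. Let $\sigma\le1/3$ be the sum of the other $|\beta_J|$. The rest of $\varphi$ equals

$$2^{|I|}\Big((1-\sigma)\tau+\sum_{1\le|J|\le D/2}|\beta_J|\,\tau\,\big(1+\operatorname{sgn}(\beta_J)\chi_J\big)\Big).$$

Lemma 6(a) now gives $\mathbb E[\psi\varphi]\ge-2\kappa^{-9D}$. For the cell in part 2, Lemma 6(b) improves this to $1/4$. The value of $\Psi$ on a cell is $\mathbb E[\psi\varphi]$ times the cell's density, which in part 2 is at least $q^{-15k}$. This proves part 2.

Partition an arbitrary rectangle by Lemma 3 with $d=D/2$. Its value under $\Psi$ is at least

$$-2\kappa^{-9D}-2q^{-D/4}\kappa^{2D}\ge-\kappa^{-8D}=-q^{-32k}.$$

By thresholding both factors, a nonnegative rank-one matrix $N$ is $\|N\|_\infty$ times an average of rectangle indicators. Part 1 follows.

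*Part 3.* Let $\chi$ be the parity character on all $m$ bits. Put

$$M(a,b)=\chi(b[a]),\qquad Z(a,b)=\psi(b[a])\,M(a,b)\,N(a,b).$$

The $q^m$ rows of $M$ are orthonormal under the uniform law on $b$, and $\Psi(N)=\mathbb E_a\langle M_a,Z_a\rangle$.

Write $N=\sum_iN_i$, with null terms $\tau_i$. Then $Z(a,b)=\sum_i(\psi\tau_i\chi)(b[a])\,N_i(a,b)$. By Lemma 6(c), $\psi\tau_i\chi$ is a combination of characters $\chi_J$ with $|J|\le m-D/2$. The matrix $\chi_J(b[a])$ has at most $q^{|J|}$ distinct rows, and entrywise multiplication by $N_i$ does not increase rank. Hence

$$\operatorname{rank}Z\le q^{3k}\sum_{j\ge D/2}m^jq^{m-j}\le2q^{3k}(m/q)^{D/2}q^m.$$

Let $\Pi$ be the orthogonal projection onto the row space of $Z$. Orthonormality gives $\sum_a\|\Pi M_a\|_2^2\le\operatorname{rank}Z$. By Cauchy–Schwarz,

$$|\Psi(N)|\le\sqrt{\frac{\operatorname{rank}Z}{q^m}}\;\|Z\|_\infty\le\sqrt{2q^{3k}}\,\kappa^{-22D}\|N\|_\infty\le q^{-80k}\|N\|_\infty.\qquad∎$$

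**Proof of Lemma 5.** Let $I_0$ be the fixed bits of the cell, and let the pattern $\pi$ show that it is $t$-live. A slice of $A$ or $B$ is obtained by fixing the part outside the window.

*Good rows.* Partition each slice of $A$ by Lemma 3(1) with $d=5k$. The leftover rows have total density at most $q^{-5k/2}$, so they form at most a quarter of $A$. Every other row lies in a part with at most $5k$ fixed bits. By averaging, some node $u$ of the window's first layer is touched by these bits for at most a fraction $5k/w\le1/4$ of $A$. Let $A^*$ consist of the rows whose part avoids $u$. Then $|A^*|\ge|A|/2$.

*Good columns.* For a slice of $B$, a set $I$ of at most $5k$ window bits, and addresses $\alpha\in[q]^I$, consider the tables in the slice with $b_{e,\alpha_e}=0$ for all $e\in I$. Mark them if their density within the window is below $q^{-10k}$. The marked tables have total density at most $(mq+1)^{5k}q^{-10k}\le q^{-4k}$. The set $B^*$ of unmarked tables in $B$ thus has density at least $q^{-2k}/2$.

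*A target string.* Extend $\pi$ to all nodes as follows. Each unassigned node in layers up to $t$ points to a node not assigned by $\pi$, which exists because $k<w$. Each unassigned node in layer $t+1$ points to $u$. All later nodes are inactive. Since $\pi$ is not faulty, these values have the properties in part 1. Let $z$ be their encoding.

*Reaching the target.* For a uniform $a\in A^*$, the random set $\{(e,a_e):e\notin I_0\}$ satisfies Fact 2 with $\theta=2/\sqrt q$ and $L=2^k$. For a uniform table $b$, the set $\{(e,i):b_{e,i}=z_e\}$ contains each pair independently with probability $1/2$.

Since $k^2\cdot2Kk/\sqrt q\le1/2$, this set can be coupled to contain $k^2$ independent samples of the kind used in Fact 2. So, with probability at least $1-2^{-k^2}$, some $a\in A^*$ has $b[a]=z$ outside $I_0$. As $2^{-k^2}<q^{-2k}/2$, this holds for some $b\in B^*$. On $I_0$, equality holds because $(a,b)$ lies in the cell.

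Fix the outside parts of this pair, which gives part 1. The window part of $a$ lies in a part $A'$ of its slice, whose fixed bits $I$ avoid $u$. Let $B'$ consist of the tables in the slice of $B$ that vanish at the addresses $a_I$. Since $z$ is zero on the window, $B'$ contains the window part of $b$. That table is unmarked, so $B'$ has density at least $q^{-10k}$. Thus $A'\times B'$ is the cell required in part 2. ∎

**Proof of Theorem 2.** We may assume $\rho\le2^T$, so every summand of Eq. (2) is at most $2^{T+k}$.

*Splitting by magnitude.* Drop zero summands, and rescale so that $\max\lambda_r=1$. Then $\mu_r\le2^{T+k}$. Split the range of $\lambda_r$ into $[0,2^{-T-k}]$ and dyadic intervals. Split the range of $\mu_r$ into $[0,1]$ and dyadic intervals.

This rewrites Eq. (2) as the constant 1 plus at most $2^{3k}$ nonnegative rank-one summands, each supported on a rectangle. Call the largest entry of a summand its *weight*. A summand of weight greater than 1 is at least a quarter of its weight throughout its rectangle. The same is true of the constant.

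*Forming cells.* List the summands of weight greater than 1 in decreasing order of weight, then the constant, then the rest. Process those of weight greater than 1 in turn. Remove all previously discarded rows and columns from the current rectangle, apply Lemma 3(2) with $d=k$, and discard the new exceptional rows and columns.

On each side, the discarded density is at most $2^{3k}q^{-k/2}\le1/2$. The remaining rows and columns therefore form a cell with the empty term. We assign this cell to the constant summand.

Cells inherit the weights of their summands. Cells and summands together number at most $q^{2k}$. Let $\Lambda_t$ be the largest weight of a $t$-live cell. This is nondecreasing in $t$, and $\Lambda_0\ge1$. We claim that

$$\Lambda_{t+H}\ge q^k\Lambda_t\qquad\text{whenever }t+H\le T.\tag{4}$$

*One step.* Choose a $t$-live cell $A\times B$ of weight $\Lambda_t$. Apply Lemma 5, and let $A_0\times B_0$ be the resulting slice. From now on all matrices are indexed by the window.

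The chosen cell avoids the rows and columns discarded at earlier steps. So on $A_0\times B_0$, every earlier summand is the sum of its restrictions to its own cells. Define $N$ on $A_0\times B_0$ as $\rho F$ minus those restrictions whose cells are not $(t+H)$-live. Set $N=0$ elsewhere. We estimate $\Psi(N)$ in two ways.

First, by Eq. (2), $N$ is the sum of the following matrices, each restricted to $A_0\times B_0$:

- the chosen summand;
- the earlier summands on their $(t+H)$-live cells;
- the later summands, whose weights are at most $\Lambda_t$.

All are nonnegative, have rank at most one, and are bounded by $\Lambda_{t+H}$. In particular, $\|N\|_\infty\le q^{2k}\Lambda_{t+H}$.

Write the chosen summand as $\lambda\otimes\mu$. Let $\lambda_*$ and $\mu_*$ be the minima of its factors on $A_0$ and $B_0$, so that $\lambda_*\mu_*\ge\Lambda_t/4$. For the cell $A'\times B'$ from Lemma 5,

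$$\lambda\otimes\mu=\lambda_*\mu_*\mathbf 1_{A'\times B'}+(\lambda-\lambda_*\mathbf 1_{A'})\otimes\mu+\lambda_*\mathbf 1_{A'}\otimes(\mu-\mu_*\mathbf 1_{B'}).$$

The last two matrices are nonnegative and bounded by $\Lambda_t$. Parts 1 and 2 of Lemma 4 give

$$\Psi(N)\ge\tfrac1{16}q^{-15k}\Lambda_t-2q^{-30k}\Lambda_{t+H}.\tag{5}$$

Second, use the definition of $N$. Each fault term is a sum of at most $q^3$ rank-one matrices, one for each choice of addresses. So $N$ is a sum of at most $q^{3k}$ signed rank-one matrices. Each is supported on a term $\tau$ that has at most $k$ bits and is not $(t+H)$-live.

If such a matrix is nonzero, then $\tau$ agrees with the fixed bits outside the window. Its window part must then be null. Otherwise, take a pattern that explains the window part and is not locally faulty, and add the fixed values of the outside nodes touched by $\tau$. This pattern does not make $u$ inactive and has no active node in the window's last layer. By Lemma 5(1), it is therefore not faulty and has no active node beyond layer $t+H$. So $\tau$ would be $(t+H)$-live, a contradiction.

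Part 3 of Lemma 4 now gives $\Psi(N)\le q^{-78k}\Lambda_{t+H}$. Together with Eq. (5), this yields $\Lambda_{t+H}\ge q^{15k}\Lambda_t/48$, which proves Eq. (4).

Finally, let $j=\lfloor T/H\rfloor\ge1$. Then $q^{kj}\le\Lambda_{jH}\le\rho\max F\le\rho2^k$, and so $\rho\ge2^j$. ∎

**Proof of Theorem 1.** For every power of two $k$ with $k\ge\log n$ and $k^{2410}\le n$, build the circuit of Section 3.1 with $T=\lfloor n/k^{2406}\rfloor$. It has $O(Tk^{2404})=O(n/k^2)$ gates. These circuits together have $o(n)$ gates. Join their outputs by an AND gate, pad with unused inputs to $n-1$ gates, and apply Lemma 1.

Fix a formulation of size at most $R$, and set $c=2411$. Every hedge contains the output, which is feasible on its own. So $\mathrm{LP}(C)\le\mathrm{OPT}(C)=1$ whenever $C$ is the indicator of a hedge outside $S$. This settles the case $n<(\log R)^c$.

Otherwise, let $k$ be the least power of two with $2^k\ge R+1$. Then $\log n\le k\le4\log R$. For large $n$ we have $k^{2410}\le(\log R)^c\le n$, so the circuit for $k$ is present. Moreover, $Tw^2\le n\le2^k$ and $H\le k^4\le T$.

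For a table $b$ of this circuit, let $\mathcal I_b$ consist of $J_b$ and all inputs outside this circuit. It is feasible by Lemmas 1 and 2. For a selector $a$, set exactly the inputs in $K_a$ to false, and let $C_a$ be the indicator of the false gates. These gates form a hedge with $s$, and $C_a(\mathcal I_b)=F(b[a])$.

If some $\mathrm{LP}(C_a)$ is zero, we are done. Otherwise, put $1/\rho=\min_a\mathrm{LP}(C_a)$. We use the factorization argument of Yannakakis (1991); Hrubeš (2020) studies matrices of this form for monotone circuits. Extend each $\mathbf 1_{\mathcal I_b}$ to a solution, and let $\mu_r(b)\ge0$ be the slack of inequality $r$ there. Optimal dual multipliers $\lambda_r(a)\ge0$ satisfy

$$F(b[a])-\mathrm{LP}(C_a)=\sum_{r=1}^R\lambda_r(a)\mu_r(b).$$

Multiply by $\rho$, and treat $\rho\,\mathrm{LP}(C_a)-1\ge0$ as one more summand. This is Eq. (2). Theorem 2 gives

$$\log\rho\ge\lfloor T/H\rfloor\ge\lfloor n/k^{2410}\rfloor\ge\lfloor n/(\log R)^c\rfloor.\qquad∎$$

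### A.2 Results of Section 4

**Proof of Theorem 3.** Suppose that every solution satisfies $\max_{v\in W\setminus S}\xi_v\ge1/\rho$ for every hedge $W$. Then $\{v:\xi_v\ge1/\rho\}$ is feasible and costs at most $\rho\sum_vC(v)\xi_v$. So the gap is at most $\rho$. Taking $\rho=n$ proves part 1.

For part 2, each vertex of a hedge $W$ has both a directed and a bidirected path to $S$ within $W$. Summing Eq. (1) along the appropriate path gives

$$\max_{v\in W}d_{v,j}\le n\max_{v\in W}d_{v,j-1}.\tag{6}$$

There are at most $n$ rounds and the final maximum is 1, so we may take $\rho=n^n$.

For part 3, a *directed round* removes all remaining vertices that have no directed path to $S$ among the remaining vertices. A *bidirected round* is defined in the same way. If a feasible set has been removed and part of $U$ remains, then one of the two rounds removes a vertex. Otherwise the remaining set would be a hedge.

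*Scripts.* A *script* $\sigma$ is a possibly empty sequence of disjoint nonempty sets $K_1,\dots,K_p\subseteq U$ of total size below $s$. Each set is labelled directed or bidirected. There are at most $(3n)^s$ scripts. Let $K(\sigma)=\bigcup_iK_i$. Let $B(\sigma)$ collect, over all $i$, the vertices outside $K_1\cup\dots\cup K_i$ that are children or bidirected neighbours of $K_i$, according to its label.

If $\sigma$ records actual consecutive rounds, then all of $B(\sigma)$ was removed before them. Also, a hedge that meets $K(\sigma)$ meets $B(\sigma)$. To see this, take the first $K_i$ it meets, and follow a path of that type within the hedge towards $S$. The first vertex outside $K_i$ lies in $B(\sigma)$.

*The formulation.* Use $\lceil n/s\rceil$ phases, each passing a vector $d\in[0,1]^V$ to the next. All these vectors, including intermediate ones, vanish on $S$. On $U$, the first equals $\xi$ and the last equals 1. A phase has its own variables $\omega_\sigma\ge0$ and the constraints

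$$\sum_{\sigma:\,v\in B(\sigma)}\omega_\sigma\le d_v,\qquad d'_v\le d_v+\sum_{\sigma:\,v\in K(\sigma)}\omega_\sigma\qquad(v\in V).$$

It ends with one directed and one bidirected round of Eq. (1), starting from $d'$. The total size is $n^{O(s)}$.

*Feasible sets extend to solutions.* Let the vectors indicate the removed vertices. In each phase, perform nonempty rounds for as long as the total removed in that phase can be kept below $s$. Give the resulting script weight 1. The two closing rounds remove at least what either would remove alone. Each phase therefore removes at least $s$ vertices or exhausts $U$.

*The gap.* For a hedge $W$, the scripts with $K(\sigma)\cap W\ne\emptyset$ have total weight at most $\sum_{v\in W}d_v$. Hence $\max_Wd'\le(n+1)\max_Wd$. By Eq. (6), a whole phase multiplies this maximum by at most $2n^3$. We may thus take $\rho=(2n^3)^{\lceil n/s\rceil}$. In particular, the support of $\xi$ meets every hedge, so every solution with binary $\xi$ is a feasible intervention. ∎
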